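# Exponential Gains from Correlated Hidden Weights in Infinite Limits of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating the weights within a convolutional filter gives a family of Gaussian process limits that runs from independent weights to mean-pooling. Intermediate correlations have been observed to help a little. We show by construction that they can help exponentially.

We give a noiseless binary task on $N\times N$ images with polynomially many channels. A three-layer ReLU limit learns it from polynomially many examples when its image-sized hidden filter has a Matérn covariance of lengthscale $N/2$. With up to $2^{N/2}$ examples, neither extreme does noticeably better in squared loss than predicting zero. The same lower bound holds, at every depth, for two larger classes of networks. In the first, the hidden layers pool or correlate over less than half of the image side. In the second, a periodically padded trunk of independent convolutions and $2\times2$ pooling, on maps of even side, is followed by global pooling and dense layers. On a second task, the three-layer network needs exponentially many examples outside an inverse-polynomially narrow window of lengthscales.

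## 1 Introduction

An infinitely wide Bayesian neural network is a Gaussian process (GP) (Neal, 1996), so the effect of a design choice can be studied through a kernel. For convolutional networks (CNNs), Garriga-Alonso and van der Wilk (2021) introduced a continuous design choice: the spatial covariance of the weights in a filter. Independent weights and mean-pooling are its two ends. On CIFAR-10, an intermediate lengthscale improved accuracy slightly when used in the last layer. In hidden layers it matched mean-pooling without beating it. They also suggested that a lengthscale should be easier to tune than a discrete architecture.

Existing theory is consistent with small gains. The established benefits of pooling are polynomial factors in the image size (Mei et al., 2021; Bietti, 2022; Misiakiewicz and Mei, 2022). In the last layer there is a simple reason. On an $N\times N$ map, a covariance with unit diagonal is at most $N^2I$, so it reduces squared norms in the reproducing kernel Hilbert space (RKHS) by a factor of at most $N^2$. For hidden layers, two questions remain:

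**1)** Can an intermediate correlation save only a polynomial factor in sample size over the two ends?

**2)** Is a roughly correct lengthscale enough to obtain the saving?

We construct tasks that answer both in the negative. On the first, a correlated three-layer network needs $O(N^{12})$ examples to reach any fixed squared loss. Independent weights and mean-pooling need more than $2^{N/2}$ (Theorem 1). The lower bound covers two classes of deep networks, defined in Section 3.1, with arbitrary activations and any noise level in the regression. It holds even if the network is selected after seeing the data.

On the second task, the three-layer network can be made to fail at every lengthscale whose relative error exceeds $N^{-2}$ (Theorem 2). With unit noise and polynomial sample size, such a window cannot be narrower than an inverse polynomial (Proposition 3).

The mechanism is specific to hidden layers. In high dimension, we show that the GP predictor is nearly a low-degree polynomial of the image, with coefficients that depend on the *variances of the hidden units*. With independent weights, these variances ignore how different pixels are related. With correlated weights, they contain non-polynomial comparisons between pixels, and the covariance decides which comparisons are made.

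The tasks are worst-case constructions. They use of order $N^6$ input channels, and the correlated filter covers the whole image. We make no claim about natural images.

## 2 Hidden Correlations in Three-Layer Networks

We first describe the smallest network that shows the effect. An image $X\in\mathbb R^{C\times N^2}$ has unit-norm pixels $x_p\in\mathbb R^C$, indexed by $p\in\Omega=\{0,\dots,N-1\}^2$. The network consists of a $1\times1$ convolution, a ReLU, an $N\times N$ filter with correlated weights, a ReLU, and a linear output. The filter has the normalised Matérn-3/2 covariance

$$\Sigma_{pq}=\frac{\mu_\lambda(\|p-q\|_2)}{Z_\lambda},\qquad \mu_\lambda(d)=\Big(1+\frac{\sqrt3d}{\lambda}\Big)e^{-\sqrt3d/\lambda},$$

where $Z_\lambda\in[N^2,N^4]$ makes the entries sum to one. The limits $\lambda=0$ and $\lambda=\infty$ are independent weights and mean-pooling.

For the activation $\sqrt2\max(0,\cdot)$, put $\kappa(t)=\frac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)t\big)$ (Cho and Saul, 2009). Its Taylor coefficients $\kappa_k$ are nonnegative, with $\kappa_0=1/\pi$ and $\kappa_1=1/2$. The limiting kernel is

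$$K_\lambda(X,X')=\sqrt{vv'}\,\kappa\Big(\frac{R(X,X')}{\sqrt{vv'}}\Big),\qquad R(X,X')=\sum_{p,q}\Sigma_{pq}\,\kappa(\langle x_p,x'_q\rangle),\tag{1}$$

where $v=R(X,X)$ and $v'=R(X',X')$ are the second-layer variances.

Given $n$ independent examples with labels $y_i=\pm1$, the GP predictor for a kernel $K$ and noise variance $\sigma^2$ is

$$f(X)=\sum_i\alpha_iK(X,X_i),\qquad \alpha=(\mathbf K+\sigma^2I)^{-1}\mathbf y.$$

Here $\mathbf K$ is the training kernel matrix, and a pseudo-inverse is used if necessary. The risk is $\mathcal R(f)=\mathbb E(y-f(X))^2$ on a fresh example. Predicting zero has risk 1.

### 2.1 Images with hidden amplitudes

Throughout, $M$ is an odd multiple of 3, the ratio $N/M$ is a power of two, and

$$2M\le N\le M^2,\qquad C\ge2^{18}N^2M^4.$$

The figures in the abstract and introduction refer to $N=2M$.

Let $\tau_1=(0,N/2)$, $\tau_2=(N/2,0)$ and $\tau_3=(N/2,N/2)$. A pixel $p$ has *type* $r\in\{1,2,3\}$ if $p_2\equiv r \pmod 3$. Its *partner* is $\bar p=p+\tau_r \pmod N$. Partners have the same type and the same coordinates modulo $M$.

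Given $\varphi\in\mathbb R^3$, define an $N^2\times N^2$ matrix $A(\varphi)$ by its columns. For each pair $\{p,\bar p\}$ of type $r$, with $p$ lexicographically first, set

$$A_p=e_p,\qquad A_{\bar p}=\cos(\psi_p)\,e_p+\sin(\psi_p)\,e_{\bar p},\qquad \psi_p=\varphi_r+2\pi p_1/M.$$

The image is $X=QA(\varphi)$, where $Q$ is a uniformly random $C\times N^2$ matrix with orthonormal columns. Its Gram matrix $G=X^\top X$ has unit diagonal, entries $\cos\psi_p$ between partners, and zeros elsewhere.

The angles of one type are $M$ equally spaced points on the circle. A trigonometric polynomial of degree below $M$ has the same average over every such set. The function $\kappa\circ\cos$ is not smooth, and its average

$$S(\theta)=\frac1M\sum_{j=0}^{M-1}\kappa\Big(\cos\frac{\theta+2\pi j}{M}\Big)$$

varies by an inverse polynomial amount. Lemma A.1 gives a constant $S_0$ and a function $\theta:[-1,1]\to[\pi/4,\pi/2]$ such that

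$$S(\theta(t))=S_0+\frac{t}{48M^4}.\tag{2}$$

To generate an image with *amplitudes* $z\in[-1,1]^3$, we take

$$\varphi_r=\frac{\theta(z_r)+2\pi J_r}{M},$$

with $J_1,J_2,J_3$ uniform on $\mathbb Z_M$. The $J_r$, the frame $Q$ and the pair $(y,z)$ are independent.

**Task A.** The label $y$ is uniform on $\{\pm1\}$, and $z=(0,y,-y)$.

### 2.2 What the variance sees

There are $N^2/3$ pixels of each type, and their first coordinates are equidistributed modulo $M$. Partners of types 1 and 2 are at distance $N/2$, and those of type 3 at distance $N/\sqrt2$. By (1) and (2),

$$v=\bar v_\lambda+c_\lambda\big[\mu_\lambda(N/2)(z_1+z_2)+\mu_\lambda(N/\sqrt2)\,z_3\big],\qquad c_\lambda=\frac{N^2}{144M^4Z_\lambda}\ge\frac1{144N^2M^4},\tag{3}$$

where $\bar v_\lambda$ does not depend on the image. On Task A this becomes $v=\bar v_\lambda+c_\lambda\Delta_\lambda y$, with

$$\Delta_\lambda=\mu_\lambda(N/2)-\mu_\lambda(N/\sqrt2).$$

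**Independence.** For $\lambda=0$, no two pixels are compared, and $v$ is constant.

**Mean-pooling.** For $\lambda=\infty$, all pairs have the same weight. The contributions of types 2 and 3 cancel, and $v$ is again constant.

**Intermediate correlation.** For $0<\lambda<\infty$ we have $\Delta_\lambda>0$, and $\Delta_{N/2}>0.18$. Now $v$ determines $y$, so the task is noiseless. Since $\sqrt v$ and the constant function are both features of $K_\lambda$, the label has polynomial RKHS norm (Appendix B).

It remains to show that a network cannot learn the label unless its variances see it. We do this for deep networks next.

## 3 Lower Bounds for Deep Networks

### 3.1 The competing networks

We use the kernel recursion of Garriga-Alonso and van der Wilk (2021), with biases. Layer $\ell\in\{1,\dots,L\}$ has stride $s_\ell$ and takes a square map of side $F_{\ell-1}$ to one of integer side $F_\ell=F_{\ell-1}/s_\ell$. Here $F_0=N$ and $F_L=1$. Starting from $V^{(0)}_{pq}=\langle x_p,x'_q\rangle$,

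$$K^{(\ell)}_{ab}=\beta_\ell+\sum_{u,u'}\Sigma^{(\ell)}_{uu'}\,V^{(\ell-1)}_{s_\ell a+u,\;s_\ell b+u'},\qquad V^{(\ell)}_{ab}=\mathbb E\,\phi_\ell(\xi)\phi_\ell(\xi').\tag{4}$$

The offsets $u,u'$ range over a finite subset of $\mathbb Z^2$, the covariance $\Sigma^{(\ell)}$ is positive semi-definite, and $\beta_\ell\ge0$. Positions outside the map either wrap around (periodic padding) or contribute zero. The pair $(\xi,\xi')$ is centred Gaussian, with variances $K^{(\ell)}_{aa}(X,X)$ and $K^{(\ell)}_{bb}(X',X')$ and covariance $K^{(\ell)}_{ab}(X,X')$. The output kernel is $K=K^{(L)}$.

Each activation $\phi_\ell$ need only be square integrable under every centred Gaussian. The identity is allowed, so mean-pooling is a layer with constant $\Sigma^{(\ell)}$. Independent weights have diagonal $\Sigma^{(\ell)}$. We write $\mathbf v(X)$ for the list of all *hidden variances* $K^{(\ell)}_{aa}(X,X)$ with $\ell<L$.

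**Short-reach networks.** Let $r_\ell=\max\{\|u-u'\|_\infty:\Sigma^{(\ell)}_{uu'}\ne0\}$. A network has *short reach* if

$$\sum_{\ell<L}r_\ell\,s_1\cdots s_{\ell-1}<N/2.$$

The last-layer covariance is unrestricted. Independent layers have $r_\ell=0$ whatever their filter size, so the receptive field is also unrestricted. The class contains $K_0$. It contains every network of independent layers and non-overlapping square pooling whose last hidden map is larger than $1\times1$. For large $N$, it includes the CNN-GP and Myrtle architectures tested by Garriga-Alonso and van der Wilk.

**Global-pooling networks.** These begin with a periodically padded trunk in which every map has even side. Each trunk layer is either an independent convolution of stride 1 or 2, or $2\times2$ mean-pooling of stride 2. The trunk is followed by global mean-pooling, and then by any number of dense layers. The class contains $K_\infty$.

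Neither class restricts the depth, the biases or the activations.

### 3.2 The separation

**Theorem 1 (Exponential gain).** *Consider Task A.*

1. *For $0<\lambda<\infty$, the kernel $K_\lambda$ with $\sigma=1$ satisfies*
$$\mathbb E\,\mathcal R(f)\le\frac{10^6N^4M^8}{\Delta_\lambda^2\,(n+1)}.$$
2. *Let $n\le2^M$. With probability at least $1-2^{-M}$ over the sample, all short-reach networks and all global-pooling networks, with all $\sigma\ge0$, simultaneously satisfy*
$$\mathcal R(f)\ge1-2^{-M}.$$
3. *On the same event, if $n\le2^m$ for an integer $1\le m\le M$, these predictors also satisfy*
$$\Pr\big[y f(X)>2\cdot4^{-m}\big]\le\tfrac12+\tfrac mM+4^{-M}.$$

Part 1 also bounds the expected classification error. Part 3 with $m\approx\sqrt M$ says that the competitors classify at chance, unless exponentially small margins are counted.

The argument has three steps, which Appendix C makes formal. First, every kernel of the form (4) is a sum of terms $K^{[k]}$, where $K^{[k]}$ is a polynomial of degree $k$ in the image once $\mathbf v$ is fixed. Second, different images span nearly orthogonal subspaces. The terms with $k\ge M$ therefore regularise the training matrix, but contribute almost nothing at a test image. Third, averaging over $J$ erases the amplitudes from every polynomial of degree below $M$. The label can then reach the predictor only through $\mathbf v$, which is constant on Task A for both classes.

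Some restriction on pooling is needed. For example, $\Sigma_{pq}\propto\mathbf 1[p_2=q_2]$ pools along one axis only. It makes $v$ an affine function of $z_2$, and so solves Task A.

## 4 Tuning the Lengthscale

Task A is solved by every lengthscale comparable to $N$. We now add a nuisance variable that cancels at one lengthscale only. Let

$$\rho(\lambda)=\frac{\mu_\lambda(N/\sqrt2)}{\mu_\lambda(N/2)},\qquad\rho(0)=0,\quad\rho(\infty)=1.$$

With $t=\sqrt3N/(2\lambda)$, we have $d\log\rho/d\log\lambda=2t^2/(1+\sqrt2t)-t^2/(1+t)>0$. So $\rho$ is strictly increasing.

**Task B.** Fix $\lambda^*\in(0,\infty)$ and $0<\varepsilon\le1/2$, and write $\rho^*=\rho(\lambda^*)$. Draw $y$ uniformly from $\{\pm1\}$ and, independently, $w$ uniformly from $[-\frac12,\frac12]$. Set

$$z=\big(-(1+\rho^*)w,\;\;w+\varepsilon y,\;\;w-\varepsilon y\big).$$

Equation (3) becomes

$$v=\bar v_\lambda+c_\lambda\,\mu_\lambda(N/2)\big[(\rho(\lambda)-\rho^*)\,w+(1-\rho(\lambda))\,\varepsilon y\big].\tag{5}$$

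At $\lambda^*$ the nuisance $w$ disappears. Away from $\lambda^*$ it masks the label.

**Theorem 2 (A narrow optimum).** *Consider Task B.*

1. *The kernel $K_{\lambda^*}$ with $\sigma=1$ satisfies*
$$\mathbb E\,\mathcal R(f)\le\frac{10^6N^4M^8}{\varepsilon^2\Delta_{\lambda^*}^2(n+1)}.$$
2. *Let $n\le2^M$. With probability at least $1-2^{-M}$, the following hold simultaneously.*
   - *For every $\lambda\in[0,\infty]$ other than $\lambda^*$ and every $\sigma\ge0$, the kernel $K_\lambda$ has*
   $$\mathcal R(f)\ge1-\frac{2\varepsilon}{|\rho(\lambda)-\rho^*|}-2^{-M}.$$
   - *Every short-reach network has $\mathcal R(f)\ge1-2^{-M}$, for every $\sigma\ge0$.*
   - *Every global-pooling network has $\mathcal R(f)\ge1-2^{-M}$, provided that $\sigma^2\ge(8M^2)^{-M}\sup_XK(X,X)$. The supremum is over images of the task.*

For example, take $N=2M$, $\lambda^*=N/2$ and $\varepsilon=N^{-3}$. At $\lambda^*$, any fixed risk is reached with $O(N^{18})$ examples. Whenever $|\lambda/\lambda^*-1|\ge N^{-2}$, the risk is at least $1-O(1/N)$ even with $2^{N/2}$ examples. Reducing $\varepsilon$ makes the window any inverse polynomial we like. It cannot be made much narrower.

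**Proposition 3 (A polynomial grid suffices).** *For any $n$ images with unit-norm pixels and labels in $[-1,1]$, let $f_\lambda$ be the predictor for $K_\lambda$ with $\sigma=1$. For every image $X$ with unit-norm pixels and all $\lambda,\lambda'\in(0,\infty)$,*

$$|f_\lambda(X)-f_{\lambda'}(X)|\le4n^2N^2\,|\log(\lambda/\lambda')|.$$

## 5 Related work

Garriga-Alonso et al. (2019) and Novak et al. (2019) derived the GP limits of CNNs with independent weights. Kernels that weight pairs of patches by their distance appear in Mairal et al. (2014) and Dutordoir et al. (2020). Garriga-Alonso and van der Wilk (2021) obtained them as limits of correlated priors in any layer, and proved convergence to the recursion that we use.

The statistical value of pooling has since been quantified. Mei et al. (2021) and Misiakiewicz and Mei (2022) show that, in one-layer kernels, it saves a factor of the group or window size. Bietti (2022) treats general pooling filters in two-layer kernels with a quadratic second layer, and improves upper bounds by powers of the image size. Xiao (2022) characterises learning at polynomial sample sizes for deep kernels on independent, non-overlapping patches. We know of no earlier exponential separation between an intermediate weight correlation and both of its limits, or between nearby lengthscales.

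Our lower bound builds on the polynomial approximation barrier of Ghorbani et al. (2021), including their observation that high-degree terms act as a ridge. Donhauser et al. (2021) extended the barrier to rotation-invariant kernels whose coefficients depend on the input norms, for data whose norm concentrates. In our version, all hidden variances take the place of the norm, and the bound is non-asymptotic and uniform over architectures. The Hermite expansion of each layer follows Daniely et al. (2016).

Functions of an inner product that resist polynomial approximation underlie the depth separation of Daniely (2017). Safran and Lee (2022) use a fixed random layer to compute a function of the norm, and thereby learn ball indicators. The feature $\sqrt v$ plays a similar role here. Moment matching against a non-smooth function is a classical device in functional estimation (Cai and Low, 2011). Our upper bound uses the leave-one-out argument of Zhang (2003) and Mourtada and Rosasco (2022).

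## 6 Conclusion

We asked how much can be gained by correlating the weights of an infinitely wide CNN. Our constructions have three consequences:

1. In a hidden layer, the interior of the range between independence and mean-pooling can be exponentially more sample-efficient than both ends.
2. Within the short-reach and global-pooling classes, extra depth and different activations do not recover this gain.
3. A continuous lengthscale need not be easy to tune. The risk can be almost flat outside an inverse-polynomial window, although a polynomially fine grid cannot miss that window.

We leave open whether the same separation occurs with a constant number of channels or with small correlated filters. We also leave open global pooling followed by nonlinear layers when the trunk has zero padding or maps of odd side.

## A Properties of the images

Set $\eta=1/(4M^2)$ and $\gamma=1/(64M^2)$.

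**Lemma A.1.** *There are a constant $S_0$ and a monotone function $\theta:[-1,1]\to[\pi/4,\pi/2]$ satisfying (2). Every image of either task has $\eta I\preceq G\preceq2I$.*

*Proof.* The even, periodic $C^2$ function $g(\psi)=\kappa(\cos\psi)$ satisfies

$$g''+g=\frac2\pi|\sin\psi|=\frac4{\pi^2}-\frac8{\pi^2}\sum_{l\ge1}\frac{\cos2l\psi}{4l^2-1}.$$

So its only nonzero frequencies are $0$, $1$ and $2l$, and the coefficient of $\cos2l\psi$ is $8\pi^{-2}(4l^2-1)^{-2}$. Averaging over $M$ equally spaced angles keeps the frequencies divisible by $M$. As $M\ge3$ is odd,

$$S(\theta)=\frac4{\pi^2}+\frac8{\pi^2}\sum_{l\ge1}b_l\cos2l\theta,\qquad b_l=(4l^2M^2-1)^{-2}.$$

We have $b_l\le b_1/l^4$ and $b_1\ge1/(16M^4)$. The quantity $\cos(l\pi/2)-\cos(l\pi)$ equals $1$ for odd $l$, equals $-2$ for $l\equiv2\pmod4$, and is zero otherwise. Hence

$$S(\tfrac\pi4)-S(\tfrac\pi2)\ge\frac{8b_1}{\pi^2}\Big(1-\frac2{16}\cdot\frac{\pi^4}{96}\Big)\ge\frac1{24M^4}.$$

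Let $S_0$ be the midpoint of these two values. Let $\theta(t)$ be the smallest solution of (2) in $[\pi/4,\pi/2]$, which exists by continuity and is monotone in $t$.

The eigenvalues of $G$ are $1\pm\cos\psi_p$. Each $\psi_p$ is at distance at least $\pi/(4M)$ from $\pi\mathbb Z$, and $1-\cos(\pi/(4M))\ge\eta$. ∎

**Lemma A.2.** *For a fixed frame $Q'$ and a uniform frame $Q$, the operator norm satisfies $\Pr[\|Q^\top Q'\|>\gamma]\le e^{-3N^2}$.*

*Proof.* The unit sphere of $\mathbb R^{N^2}$ has a $\frac14$-net of size at most $9^{N^2}$. Moreover, $\|U\|\le2\max a^\top Ub$, with $a,b$ ranging over the net (Vershynin, 2018, Sections 4.2 and 4.4). For unit $a$, the vector $Qa$ is uniform on the sphere of $\mathbb R^C$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr[\langle Qa,Q'b\rangle\ge\gamma/2]\le e^{-C\gamma^2/8}$. Since $C\gamma^2\ge64N^2$, a union bound gives $81^{N^2}e^{-8N^2}\le e^{-3N^2}$. ∎

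Let $n\le2^M$, and let $Q_1,\dots,Q_n$ be the training frames. Call the sample *spread* if $\|Q_i^\top Q_j\|\le\gamma$ for all $i\ne j$. Call a test frame $Q$ *good* if $\|Q^\top Q_i\|\le\gamma$ for all $i$. Since $N\ge2M$, Lemma A.2 shows that the sample is spread with probability at least $1-2^{-M}$. For every sample, the test frame is good with probability at least $1-4^{-M}$. Neither event refers to a network.

## B Proof that the correlated network learns

**Lemma B.1.** *Suppose that $v=\bar v+\delta y$ on a task, with $\delta>0$. Then $K_\lambda$ with $\sigma=1$ has $\mathbb E\mathcal R(f)\le12\pi/(\delta^2(n+1))$.*

*Proof.* Expand (1) as $K_\lambda=\sum_j\kappa_j(vv')^{(1-j)/2}R^j$. Every term is positive semi-definite. So is $R-1/\pi$, because the entries of $\Sigma$ sum to one. Thus $K_\lambda-\frac1\pi\sqrt{vv'}-\frac1{2\pi}$ is positive semi-definite. It follows that $a\sqrt v+b$ has squared RKHS norm at most $\pi a^2+2\pi b^2$.

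The two values $v_\pm=\bar v\pm\delta$ lie in $(0,1]$, so $\sqrt{v_+}-\sqrt{v_-}\ge\delta$. Also

$$y=\frac{2\sqrt v-\sqrt{v_+}-\sqrt{v_-}}{\sqrt{v_+}-\sqrt{v_-}}.$$

Hence $y$ has squared RKHS norm at most $\Lambda=12\pi/\delta^2$.

Now take $n+1$ examples, with kernel matrix $\mathbf K$. Then $\mathbf y=\mathbf K^{1/2}\mathbf c$ for some $\|\mathbf c\|^2\le\Lambda$. The residual at example $i$, after training on the other $n$, is

$$\frac{[(\mathbf K+I)^{-1}\mathbf y]_i}{[(\mathbf K+I)^{-1}]_{ii}}.$$

The denominator is at least $1/(\mathbf K_{ii}+1)\ge1/2$. The numerators have sum of squares at most $\Lambda\max_{t\ge0}t/(1+t)^2=\Lambda/4$. So the squared residuals sum to at most $\Lambda$. By exchangeability, each has expectation $\mathbb E\mathcal R(f)$. ∎

*Proof of part 1 of Theorems 1 and 2.* By (3) and (5), take $\delta=c_\lambda\Delta_\lambda$ for Task A and $\delta=\varepsilon c_{\lambda^*}\Delta_{\lambda^*}$ for Task B. Then use the bound on $c_\lambda$ in (3) and $12\pi\cdot144^2<10^6$. ∎

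## C Proof that the other networks do not learn

All images in this appendix belong to the task under consideration.

### C.1 Expansion of the kernel by degree

**Lemma C.1.** *For every network (4), there are Hilbert spaces $\mathcal H_k$ and linear maps $B_k(\mathbf v):(\mathbb R^\Omega)^{\otimes k}\to\mathcal H_k$ such that $K=\sum_{k\ge0}K^{[k]}$, where*

$$K^{[k]}(X,X')=\big\langle B_k(\mathbf v(X))(X^\top)^{\otimes k},\;B_k(\mathbf v(X'))(X'^\top)^{\otimes k}\big\rangle_{\rm HS}.$$

*Each $K^{[k]}$ is positive semi-definite. For $X=QA$ and $X'=Q'A'$,*

$$|K^{[k]}(X,X')|\le\|Q^\top Q'\|^k\sqrt{K^{[k]}(X,X)\,K^{[k]}(X',X')},\tag{6}$$

$$\eta^k\|B_k(\mathbf v(X))\|_{\rm HS}^2\le K^{[k]}(X,X)\le2^k\|B_k(\mathbf v(X))\|_{\rm HS}^2.\tag{7}$$

*Proof.* We show by induction that each position $a$ of each layer has a square-summable feature vector

$$\Phi_a(X)=\bigoplus_kB_{a,k}(\mathbf v(X))(X^\top)^{\otimes k},$$

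whose inner products give the entries of (4). At the input, take $B_{p,1}=e_p^\top$ and all other maps zero.

For a linear layer, factor $\Sigma^{(\ell)}=UU^\top$. The new feature is $\bigoplus_t\sum_uU_{ut}\Phi_{s_\ell a+u}$, with an extra coordinate $\sqrt{\beta_\ell}$ in degree zero. Zero padding contributes zero vectors.

For an activation $\phi$, let $\zeta$ be standard normal and $\mathrm{He}_j$ the $j$th Hermite polynomial. Define

$$h_j(v)=\frac{\mathbb E[\phi(\sqrt v\zeta)\,\mathrm{He}_j(\zeta)]}{v^{j/2}\sqrt{j!}}\qquad(v>0),$$

and put $h_0(0)=\phi(0)$ and $h_j(0)=0$ for $j\ge1$. Write $v_a=K^{(\ell)}_{aa}(X,X)$ and $v'_b=K^{(\ell)}_{bb}(X',X')$. Mehler's formula gives

$$V^{(\ell)}_{ab}=\sum_jh_j(v_a)\,h_j(v'_b)\,\big(K^{(\ell)}_{ab}\big)^j.$$

So the new feature is $\bigoplus_jh_j(v_a)\Phi_a^{\otimes j}$, whose squared norm is $\mathbb E\phi(\sqrt{v_a}\zeta)^2<\infty$. Its components are

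$$h_j(v_a)\,(B_{a,k_1}\otimes\dots\otimes B_{a,k_j})\,(X^\top)^{\otimes(k_1+\dots+k_j)}.$$

Collect them by total degree. The resulting maps have finite Hilbert–Schmidt norm, because $X^\top X\succeq\eta I$ and the feature has finite norm. They depend on $X$ only through $\mathbf v(X)$. This completes the induction.

Finally, put $W=B_k(\mathbf v(X))(A^\top)^{\otimes k}$, and define $W'$ likewise. Then $K^{[k]}(X,X')=\operatorname{tr}\big(W(Q^\top Q')^{\otimes k}W'^*\big)$ and $K^{[k]}(X,X)=\|W\|_{\rm HS}^2$. This gives (6). Lemma A.1 gives (7). ∎

### C.2 High degrees do not reach the test image

Write $K^{[\ge m]}=\sum_{k\ge m}K^{[k]}$. Split the predictor accordingly as $f=f_{<m}+f_{\ge m}$, where $f_{\ge m}=\sum_i\alpha_iK^{[\ge m]}(\cdot,X_i)$.

**Definition C.2.** The pair $(K,\sigma)$ is *$m$-regular* if there is a $T\ge0$ such that, for all images,

$$K^{[\ge m]}(X,X)+\sigma^2\ge T,\qquad\text{and}\qquad|K^{[\ge m]}(X,X')|\le8^{-m}T\ \text{ whenever }\|Q^\top Q'\|\le\gamma.$$

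**Lemma C.3.**

- *(a) If $\mathbf v$ is constant on the task, then $(K,\sigma)$ is $m$-regular for all $m\ge1$ and $\sigma\ge0$.*
- *(b) The pair $(K_\lambda,\sigma)$ is $M$-regular for all $\lambda\in[0,\infty]$ and $\sigma\ge0$.*
- *(c) Any pair with $\sigma^2\ge(8M^2)^{-M}\sup_XK(X,X)$ is $M$-regular.*

*Proof.* For (a), the maps $B_k$ are fixed. Take $T=\sum_{k\ge m}\eta^k\|B_k\|^2_{\rm HS}$. By (7), $T\le K^{[\ge m]}(X,X)<\infty$. Since $2\gamma=\eta/8$, equations (6) and (7) give $|K^{[k]}(X,X')|\le8^{-k}\eta^k\|B_k\|_{\rm HS}^2$. Sum over $k\ge m$.

For the other two parts, (6) and Cauchy–Schwarz give, when $\|Q^\top Q'\|\le\gamma$,

$$|K^{[\ge M]}(X,X')|\le\gamma^M\sup_XK(X,X)=8^{-M}(8M^2)^{-M}\sup_XK(X,X).\tag{8}$$

Part (c) follows with $T=\sigma^2$.

For (b), we have $K_\lambda(X,X)=v\le1$. The $j=1$ summand of the second activation contributes $R/2$ to $K_\lambda$. Since $M+1$ is even and $\Sigma$ has nonnegative entries,

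$$K_\lambda^{[M+1]}(X,X)\ge\tfrac12\kappa_{M+1}\sum_{p,q}\Sigma_{pq}G_{pq}^{M+1}\ge\tfrac12\kappa_{M+1}\operatorname{tr}\Sigma\ge\frac{\kappa_{M+1}}{2N^2}.$$

From $\kappa''(t)=1/(\pi\sqrt{1-t^2})$,

$$\kappa_{M+1}=\frac{2^{-(M-1)}}{\pi M(M+1)}\binom{M-1}{(M-1)/2}\ge\frac1{\pi M^2(M+1)}.$$

Using $N\le M^2$ and $2\pi(M+1)\le M^3$, we get $K_\lambda^{[\ge M]}(X,X)\ge M^{-9}$. Take $T=M^{-9}$. Then (8) suffices, because $(8M^2)^M\ge M^9$ for $M\ge3$. ∎

**Lemma C.4.** *Let $1\le m\le M$ and $n\le2^m$. Suppose that the sample is spread and $(K,\sigma)$ is $m$-regular. Then $|f_{\ge m}(X)|\le2\cdot4^{-m}$ at every image with a good frame.*

*Proof.* If $T=0$, every term of $f_{\ge m}(X)$ vanishes. Otherwise, Gershgorin's theorem gives

$$\mathbf K+\sigma^2I\succeq\mathbf K^{[\ge m]}+\sigma^2I\succeq T(1-n8^{-m})I\succeq\tfrac T2I.$$

Hence $\|\alpha\|_1\le\sqrt n\|\alpha\|_2\le2n/T$, and $|f_{\ge m}(X)|\le2n8^{-m}\le2\cdot4^{-m}$. ∎

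**Lemma C.5 (Only the variances carry the label).** *Suppose that $n\le2^M$, the sample is spread, and $(K,\sigma)$ is $M$-regular. Suppose also that $\mathbf v(X)$ is a function of $z$ alone. With $\bar y=\mathbb E[y\mid\mathbf v]$,*

$$\mathcal R(f)\ge1-\mathbb E\bar y^2-2^{-M}.$$

*Proof.* Condition on a good test frame $Q$, which is independent of $(y,z,J)$. We may assume that $f$ is square integrable under this conditioning, as otherwise the conditional risk is infinite.

For a fixed value of $\mathbf v$, Lemma C.1 shows that $f_{<M}$ is a polynomial of degree below $M$ in $X=QA(\varphi)$. It is therefore a trigonometric polynomial in $\varphi$ of total degree below $M$. Averaging over $J$ leaves $\mathbf v$ unchanged and removes every nonzero frequency. So $\mathbb E[f_{<M}\mid y,z]$ is a function of $\mathbf v$, and $\mathbb E[(y-\bar y)f_{<M}]=0$. Therefore

$$\mathbb E(y-f)^2=1-\mathbb E\bar y^2+\mathbb E(f-\bar y)^2-2\,\mathbb E[(y-\bar y)f_{\ge M}]\ge1-\mathbb E\bar y^2-4\cdot4^{-M}.$$

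The last step uses Lemma C.4 and $\mathbb E|y-\bar y|\le1$.

Frames that are not good have probability at most $4^{-M}$ and contribute nonnegative risk. The claim follows from $5\cdot4^{-M}\le2^{-M}$. ∎

### C.3 The variances of the competing networks

In this subsection both arguments of the kernel are the same image.

**Lemma C.6.** *In a short-reach network, $\mathbf v(X)$ does not depend on $\varphi$ or $Q$.*

*Proof.* Write $s_{1:\ell}=s_1\cdots s_\ell$ and $D_\ell=\sum_{i\le\ell}r_is_{1:i-1}$. Measure distances in the sup norm on $\mathbb Z_N^2$. We claim that for $\ell<L$, the entries $K^{(\ell)}_{ab}$ and $V^{(\ell)}_{ab}$ are independent of the image unless $s_{1:\ell}(a-b)$ is within $D_\ell$ of some $\tau_r$. This holds for $V^{(0)}=G$.

A term of (4) with $\Sigma^{(\ell)}_{uu'}\ne0$ reads an entry whose lag, in input pixels, is

$$s_{1:\ell}(a-b)+s_{1:\ell-1}(u-u').$$

Wrapping changes this by a multiple of $N$, and zero padding only deletes terms. The lag is within $r_\ell s_{1:\ell-1}$ of $s_{1:\ell}(a-b)$, so the claim passes to $K^{(\ell)}$.

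Each $\tau_r$ is at distance $N/2>D_\ell$ from zero. Hence the diagonal of $K^{(\ell)}$ is independent of the image. Since $V^{(\ell)}_{ab}$ is a function of $K^{(\ell)}_{aa}$, $K^{(\ell)}_{bb}$ and $K^{(\ell)}_{ab}$, the claim passes to $V^{(\ell)}$. ∎

**Lemma C.7.** *For every global-pooling network there is a function $\Xi$ such that $\mathbf v(X)$ is determined by $\Xi(z_1)+\Xi(z_2)+\Xi(z_3)$.*

*Proof.* Every map in the trunk has even side $F$, and $N/F$ is a power of two. So $2M$ divides $F$. On such a map, call $\tau_rF/N$ the *special lags*. We claim that every kernel matrix in the trunk has the following form:

- the diagonal equals a constant $d$;
- the entry at $(a,a+\tau_rF/N)$ is $g_r(a\bmod M)$, for a function $g_r$ on $\mathbb Z_M^2$;
- all other entries equal a constant $c$.

Here $c$ and $d$ do not depend on the image. We also claim that each layer applies the same map to $g_1$, $g_2$ and $g_3$, and that this map sends translates of a function to translates of its image.

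At the input, $d=1$ and $c=0$. The function $g_r$ is the translate by $(J_r,-r)$ of

$$g^{z_r}(a)=\mathbf 1[3\mid a_2]\,\cos\frac{\theta(z_r)+2\pi a_1}{M}.$$

An independent convolution of stride $s$ computes lag $h$ from lag $sh$. The map $h\mapsto sh$ is injective, and it preserves zero and the special lags. So the form is preserved, with

$$g\mapsto\Big(a\mapsto\beta_\ell+\sum_u\Sigma^{(\ell)}_{uu}\,g(sa+u)\Big).$$

A $2\times2$ pooling layer computes lag $h$ from the lags $2h+u'-u$, with $u,u'\in\{0,1\}^2$. The output side is even, so zero and the special input lags have even coordinates. The twelve terms with $u\ne u'$ therefore all equal $c$. The other four act as an independent convolution of stride 2. So the form is again preserved.

In both cases, translating $g$ by $t$ translates the result by $s^{-1}t$. This is well defined modulo the odd number $M$. Finally, because the diagonal is constant, an activation applies one fixed function to every entry. Both claims follow by induction.

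Let $\mathcal L$ be the composite map of the trunk, and let $\Xi(t)$ be the mean of $\mathcal Lg^t$ over $\mathbb Z_M^2$. Translations do not change a mean. The variance after global pooling is therefore a fixed affine function of $\sum_r\Xi(z_r)$. Earlier variances are constant, and each later variance is a function of the preceding one. ∎

### C.4 Proofs of the lower bounds

We work on the event that the sample is spread.

*Proof of Theorem 1, part 2.* On Task A, the multiset $\{z_1,z_2,z_3\}$ is always $\{0,1,-1\}$. By Lemmas C.6 and C.7, $\mathbf v$ is constant in both classes, so $\bar y=0$. Apply Lemmas C.3(a) and C.5. ∎

*Proof of Theorem 1, part 3.* Fix a good test frame. By Lemmas C.3(a) and C.4, the inequality $yf>2\cdot4^{-m}$ implies $yf_{<m}>0$. As $\mathbf v$ is constant, $f_{<m}$ is a single trigonometric polynomial in $\varphi$, of total degree below $m$.

Condition further on $J_1$ and on $J_2+J_3 \bmod M$. This fixes $\varphi_1$ and $\varphi_2+\varphi_3 \bmod 2\pi$, for both labels. Then $f_{<m}$ is a trigonometric polynomial of degree below $m$ in $\varphi_2$. If it vanishes identically, $yf_{<m}>0$ never holds. Otherwise it has fewer than $2m$ zeros.

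The $2M$ equally likely values of $\varphi_2$ are $(\theta(\pm1)+2\pi J_2)/M$. They are the endpoints of $M$ disjoint arcs, and the two ends of each arc have opposite labels. If $yf_{<m}>0$ at both ends, the arc contains a zero. So the inequality holds at no more than $M+2m$ of the $2M$ points. Adding the probability that the frame is not good proves the claim. ∎

*Proof of Theorem 2, part 2.* For a short-reach network, $\mathbf v$ is constant, and Lemmas C.3(a) and C.5 apply. This includes $K_0$.

For a global-pooling network, $\mathbf v$ is determined by

$$\Xi(-(1+\rho^*)w)+\Xi(w+\varepsilon y)+\Xi(w-\varepsilon y).$$

This is a function of $w$ alone, so $\bar y=0$. Apply Lemmas C.3(c) and C.5.

For $K_\lambda$ with $\lambda>0$ and $\lambda\ne\lambda^*$, the only varying hidden variance is $v$. Given $y$, the bracket in (5) is uniform on an interval of length $|\rho(\lambda)-\rho^*|$. The intervals for the two labels differ by a shift of at most $2\varepsilon$, and $\bar y=0$ on their intersection. Hence $\mathbb E\bar y^2\le2\varepsilon/|\rho(\lambda)-\rho^*|$. Apply Lemmas C.3(b) and C.5. ∎

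## D Proof of Proposition 3

Let $\partial$ denote the derivative with respect to $\log\lambda$. With $t=\sqrt3d/\lambda$, we have $\partial\mu_\lambda(d)=t^2e^{-t}\in[0,0.55]$. Since $Z_\lambda\ge N^2$,

$$\sum_{p,q}|\partial\Sigma_{pq}|\le\frac{2}{Z_\lambda}\sum_{p,q}\partial\mu_\lambda(\|p-q\|_2)\le1.1N^2.$$

As $0\le\kappa\le1$, the same bound holds for $|\partial R|$, $|\partial v|$ and $|\partial v'|$. Both variances lie in $[1/\pi,1]$, so $\omega=\sqrt{vv'}$ has $|\partial\omega|\le1.1\sqrt\pi N^2$.

The function $\omega\kappa(R/\omega)$ has derivative at most $1$ in absolute value with respect to $R$, and at most $1/\pi$ with respect to $\omega$. Therefore $|\partial K_\lambda|\le1.1(1+\pi^{-1/2})N^2\le2N^2$.

Finally, write $f_\lambda(X)=\mathbf k^\top(\mathbf K+I)^{-1}\mathbf y$, where $\mathbf k_i=K_\lambda(X,X_i)$. We have $\|\mathbf k\|,\|\mathbf y\|\le\sqrt n$ and $\|(\mathbf K+I)^{-1}\|\le1$. Also $\|\partial\mathbf k\|\le2\sqrt nN^2$ and $\|\partial\mathbf K\|\le2nN^2$. Hence

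$$|\partial f_\lambda(X)|\le2nN^2+2n^2N^2\le4n^2N^2.$$

Integrating over $\log\lambda$ completes the proof. ∎
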